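# Extracting the Features from an Arbitrary Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for extracting features in superposition are applied to models that a sum of features explains only in part. In contrast, the known polynomial-time guarantee for general superpositions requires the model to be within inverse-polynomial distance, everywhere, of a sum $\sum_{i=1}^n\sigma_i(v_i^\top x)$. We give query algorithms that make no structural assumption on the model $f$.

Our first result is a Goldreich–Levin theorem for features. In polynomial time, it lists $O(1/\eta^2)$ directions that cover, at the optimal resolution, every direction in which $f$ has a Hermite coefficient of size $\eta$ and polynomially bounded degree.

Our second result is a proper agnostic learner. In time $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial, it finds $n$ features whose squared error is within a factor $1+\varepsilon$, plus an additive $\tau$, of the best $n$ features at pairwise angles $\gamma$. Error is measured in Gaussian $L^2$, modulo polynomials of degree $O(\gamma^{-2}\log(n/\tau))$. We show that features are not identifiable below this degree. For sparse, incoherent features, the guarantee holds for the ordinary $L^2$ error.

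The main idea is that a random tensor contraction simulates, with inverse-polynomial probability, a filter centered at a direction that the algorithm does not know.

## 1 Introduction

Much of interpretability research rests on two hypotheses. The first is that a model responds to a concept through one linear projection $v^\top x$ of its representation. The second is that these directions are in *superposition*: they far outnumber the dimension [Elh22]. Sparse autoencoders and transcoders try to recover the directions by fitting a wide sum of one-dimensional functions [Bri23, DCN24]. The fit is never exact, and a substantial part of the model is left unexplained [ERT24].

Liu [Liu25] posed feature extraction as a query learning problem and solved it for a general superposition. Given queries to a function close to
$$g(x)=\sigma_1(v_1^\top x)+\dots+\sigma_n(v_n^\top x),$$
with Lipschitz responses and pairwise separated directions, his algorithm recovers every nonlinear feature in polynomial time. Here "close" means that the error at every input is at most an inverse polynomial in the dimension, the number of features and the other parameters. A model that is 90% explained by features is far outside this regime. This leads to the following question.

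> **Question.** Given queries to an arbitrary model, can we efficiently find the features that explain it best?

The difficulty is that a typical feature carries a $1/n$ fraction of the energy, so the unexplained part is about $n$ times stronger than any one feature. It is also adversarial, and it can cancel features or imitate them. Existing algorithms that compete with the best fit take time exponential in $n$ [DKK+24].

**Main Result.** We probe the model at Gaussian inputs. This is a choice made by the analyst, and we assume nothing about the model beyond a moment bound. We obtain three guarantees.

1. *Listing all features* (Theorem 2.3). In polynomial time we find every direction along which the model's average response is not close to a polynomial of logarithmic degree. Neither the list size nor the angular resolution depends on the dimension.
2. *Finding the best $n$ features* (Theorem 2.4). We output $n$ features whose squared error is within a factor $1+\varepsilon$ of the best $\gamma$-separated superposition, modulo polynomials of degree about $\gamma^{-2}\log n$. The running time is a fixed polynomial times $2^{\mathrm{poly}(1/\varepsilon)}$. Polynomial dependence on $1/\varepsilon$ would imply $\mathsf{NP}\subseteq\mathsf{BPP}$.
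3. *Sparse superpositions* (Theorem 2.6). If the features are incoherent and few are active on a typical input, nothing needs to be factored out. We match the best $n$ features in ordinary squared error.

To our knowledge, these are the first algorithms that run in time polynomial in the width and recover the neurons of a general one-hidden-layer network with an approximation factor independent of the width.

**Note on Identifiability.** With exact queries, only the linear part of a feature is ambiguous [Liu25]. Under $L^2$ noise more is lost: $n$ separated features of degree $c\gamma^{-2}\log n$ can cancel up to any inverse polynomial (Proposition 2.7). Above degree $C\gamma^{-2}\log n$, we recover the features individually, with total squared error a constant times that of the model (Corollary 2.5).

> **Takeaway.** In a noisy superposition, the identifiable part of a feature is its part above degree $\Theta(\gamma^{-2}\log n)$. This part can be extracted in polynomial time, whatever the rest of the model does.

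For a general superposition we do not fit the part of $f$ below this degree. We leave open whether it can be fit in polynomial time using polynomially many additional ridge functions.

**High Level Approach.** We turn the queries into compact representations of the Hermite coefficient tensors of $f$. If we knew a feature direction, we could filter these tensors so that only the noise near that direction survives. We show that random contractions imitate this filter often enough. Each feature then competes only with its own share of the noise, and these shares add up to the optimal error.

### 1.1 Related Work

**Query learning of shallow networks.** Chen, Klivans and Meka [CKM21] learn one-hidden-layer ReLU networks from exact queries. Liu [Liu25] allows general responses and inverse-polynomial uniform noise. His search fixes one Fourier coordinate at a time, following [GL89, KM93], and its resolution degrades polynomially with the dimension. Section 8.5 explains how our results recover the directions in his setting.

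**Agnostic learning.** From random Gaussian examples, there is strong evidence that agnostically learning even one neuron takes time $d^{\mathrm{poly}(1/\varepsilon)}$ [DKPZ21]. With queries, Diakonikolas et al. [DKK+24] learn width-$n$ ReLU networks in time $\mathrm{poly}(d)2^{\mathrm{poly}(n/\varepsilon)}$. Zheng [Zhe26] learns positive, bias-free ReLU networks from examples in polynomial time, without separation, with approximation factor $\tilde O(n^3)$. These two results control the ordinary $L^2$ error. We allow arbitrary signs and responses and obtain the factor $1+\varepsilon$.

**Implicit tensors and random contractions.** Tensors of growing order are used for learning in [DK20, LL22, DK25]. Gaussian contractions are a standard rounding step in tensor decomposition [MSS16, SS17]. The closest use is in [Zhe26], which decodes a tensor train by successive contractions. That analysis needs the tensor to be close to a positive mixture, with error smaller than the weight of the atom being sought. Ours applies to every tensor. Raising an overlap through steps that each succeed with constant probability is also the theme of stabilizer bootstrapping [CGYZ25].

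**Agnostic tomography.** Our compression step adapts the tensor-train sweep of [CPF+10, Ose11] and its agnostic analysis in [BBK+25]. Reducing to a small subspace after a warm start is used for a single product or Gaussian state in [BBK+25, ACC+26], and a related reduction appears in [DKK+24]. We need a version whose loss is proportional to the local noise.

## 2 Preliminaries

### 2.1 Features and Hermite Coefficients

Throughout, $x\sim N(0,I_d)$. We write $|\cdot|$ for the Euclidean norm, and $\|f\|^2=\mathbb E|f(x)|^2$ for $f:\mathbb R^d\to\mathbb R^m$. For tensors $\|\cdot\|$ is the Frobenius norm, and for operators it is the operator norm. For unit vectors, $\mathrm{dist}(u,v)=\sqrt{1-\langle u,v\rangle^2}$. This is a metric on lines.

Let $h_k$ be the orthonormal Hermite polynomials, so that
$$\mathbb E\,h_k(u^\top x)h_l(v^\top x)=\mathbf 1[k=l]\,\langle u,v\rangle^k .$$
Let $P_kf$ be the degree-$k$ part of the Hermite expansion of $f$, and set
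$$\hat f_k(v)=\mathbb E\,f(x)h_k(v^\top x),\qquad \|f\|_{\ge k}^2=\sum_{l\ge k}\|P_lf\|^2 .$$
Thus $\|f\|_{\ge k}$ is the distance from $f$ to the polynomials of degree less than $k$. We use hypercontractivity: $\|p\|_{L^q}\le(q-1)^{k/2}\|p\|$ for $q\ge2$ and scalar polynomials $p$ of degree at most $k$ [OD14, Theorem 9.21 and Section 11.1].

**Definition 2.1.** A *feature* is a function $\sigma(v^\top x)$ with $|v|=1$ and $\sigma:\mathbb R\to\mathbb R^m$. For $L\ge1$, let $\mathcal F(n,L)$ be the set of sums of at most $n$ features whose responses are locally absolutely continuous with $\|\sigma_i'\|\le L$. The subset $\mathcal F_\gamma(n,L)$ consists of those with $\mathrm{dist}(v_i,v_l)\ge\gamma$ for all $i\ne l$.

This includes all $L$-Lipschitz responses. Vector outputs let $f$ be a whole layer of a network.

### 2.2 Learning Setup

We have query access to a measurable function $f:\mathbb R^d\to\mathbb R^m$. Our only assumption is a normalization.

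**Assumption 2.2.** $\|f\|\le1$ and $\mathbb E|f(x)|^4\le M^4$ for a known $M\ge1$.

Our queries are nonadaptive, and each is marginally a standard Gaussian. Running time counts real arithmetic operations, including random sampling and symmetric eigendecompositions. The polynomial exponents are large and we have not tried to reduce them. All algorithms succeed with probability $1-\delta$, and we suppress factors of $\mathrm{poly}\log(1/\delta)$.

### 2.3 Main Results

**Theorem 2.3 (Listing all features).** Let $m=1$, $K\ge1$ and $\eta\in(0,1/2]$. In time $\mathrm{poly}(d,K,M,1/\eta)$ one can compute lists $\mathcal L_1,\dots,\mathcal L_K$ of unit vectors, of total size at most $10/\eta^2$, with the following property. For every $1\le k\le K$ and every unit $v$ with $|\hat f_k(v)|\ge\eta$, some $u\in\mathcal L_k$ satisfies
$$\mathrm{dist}(u,v)\le C\sqrt{\log(1/\eta)/k},$$
where $C$ is an absolute constant.

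The average response of $f$ along $v$ is $\sigma_v(z)=\mathbb E[f\mid v^\top x=z]=\sum_k\hat f_k(v)h_k(z)$. Suppose $\|\sigma_v'\|\le L$ and $\|\sigma_v\|_{\ge k}\ge\eta$. Then some coefficient of degree between $k$ and $K=\lceil2L^2/\eta^2\rceil$ has size at least $\eta/\sqrt{2K}$. So every such $v$ is found to within $O(\sqrt{\log(L/\eta)/k})$.

**Theorem 2.4 (Finding the best features).** Let $\varepsilon,\tau\in(0,1/4]$ and $\gamma\in(0,1]$. There is an integer $k_0=\Theta(\gamma^{-2}\log(n/\tau))$ and an algorithm that runs in time $2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(d,m,n,L,M,1/\tau)$ and outputs a sum $\tilde f$ of at most $n$ features such that
$$\|f-\tilde f\|_{\ge k_0}^2\le(1+\varepsilon)\inf_{g\in\mathcal F_\gamma(n,L)}\|f-g\|_{\ge k_0}^2+\tau .$$
The output directions are $\gamma/4$-separated and the responses are explicit polynomials.

**Corollary 2.5 (Identifiability).** Take $\varepsilon=1/4$, so that the algorithm runs in polynomial time. For every $g\in\mathcal F_\gamma(n,L)$, the features $\phi_i$ of $g$ and $\psi_i$ of $\tilde f$ can be paired, after padding both lists with zeros, so that
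$$\sum_i\|\phi_i-\psi_i\|_{\ge k_0}^2=O\big(\|f-g\|_{\ge k_0}^2+\tau\big).$$

If the directions of $\phi_i$ and $\psi_i$ are at distance $\theta$, the $i$th term is at least $(1-e^{-k_0\theta^2})\|\phi_i\|_{\ge k_0}^2$. So the corollary controls the directions as well as the responses.

**Theorem 2.6 (Sparse superpositions).** For every constant $a>0$ there is $c>0$ such that the following holds. Let $s\ge1$ and $\mu\ge1/n$ satisfy $s\mu\le n^{-a}$. Let $\mathcal S$ consist of the functions $g_0+\sum_i\phi_i$, where $g_0$ is a constant, $\sum_i\phi_i\in\mathcal F(n,L)$, each $\phi_i$ is nonzero with probability at most $s/n$, and $|\langle v_i,v_l\rangle|\le\mu$ for $i\ne l$. In time $2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(d,m,n,L,M)$ one can find a sum $\tilde f$ of a constant and at most $n$ features such that
$$\|f-\tilde f\|^2\le(1+\varepsilon)\inf_{g\in\mathcal S}\|f-g\|^2+O(n^{-c}).$$

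Here $s$ bounds the expected number of active features. The requirement that sparsity times coherence be small is familiar from dictionary learning [AGM14].

Finally, the main parameters above cannot be improved.

**Proposition 2.7.**

(a) For every $A>0$ there are $c,C>0$ such that the following holds for large $n$, $d\ge C\log n$, $\gamma\le1/4$ and $1\le k\le c\gamma^{-2}\log n$. There is a $\gamma$-separated sum $g=\sum_{i\le n}a_ih_k(v_i^\top x)$ with $\sum_i a_i^2=1$ and $\|g\|\le n^{-A}$. Consequently, no algorithm achieves Corollary 2.5 with $k$ in place of $k_0$.

(b) If $k\ge2\log(1/\eta)$, a list with resolution $\frac13\sqrt{\log(1/\eta)/k}$ in Theorem 2.3 may need $2^{\Omega(d)}$ elements.

(c) If Theorem 2.4 holds with running time polynomial in $1/\varepsilon$, even for $n=1$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.

## 3 Technical Overview

### 3.1 High Level Idea

The coefficient $\hat f_k(v)$ equals $\langle T_k,v^{\otimes k}\rangle$ for a tensor $T_k$ with $d^k$ entries. We cannot write this tensor down. However, we can compute a tensor train of polynomial size that has nearly the same value at every $v^{\otimes k}$ and essentially no larger norm. This is the only use of queries.

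Now suppose $\langle T,v^{\otimes k}\rangle\ge\eta\|T\|$. Group the modes into blocks of $t$ and put $X=v^{\otimes t}$. Consider a filter on one block that preserves $X$ and shrinks its orthogonal complement by a constant factor. Contracting the block with a Gaussian whose $X$-component happens to be a large constant has the same second moments as this filter, up to scaling. Hypercontractivity turns this into a statement that holds for $j$ blocks with probability $2^{-O(j)}$.

The filters never reduce the norm below $\eta\|T\|$. So among the first $O(\log(1/\eta))$ filters, one removes little, and its block already has *constant* overlap with $X$. From a constant overlap we locate $v$ to within $O(1/\sqrt t)$. This gives Theorem 2.3.

### 3.2 Competing with the Best Fit

Define the *local noise* of $v$ as the energy that survives $j=O(\log(n/\tau))$ filters centered at $v$, excluding the energy of the best feature along $v$. Filters centered at separated directions are nearly orthogonal. So the local noises of the optimal features sum to at most the optimal error, up to $O(\tau)$.

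It therefore suffices to match each optimal feature up to $O(\varepsilon)$ times its local noise. Features weaker than that can be dropped. For the others, the filter gives a warm start. We then find a subspace of dimension $\mathrm{poly}(1/\varepsilon)$ that contains an almost equally good direction, and we search it at random. A greedy rule selects $n$ of the resulting candidates.

### 3.3 Organization

Section 4 collects facts about filters and tensor trains, and Section 5 constructs the tensor trains from queries. Section 6 finds directions and Section 7 fits a single feature. Section 8 proves the main theorems, and Section 9 proves the lower bounds.

## 4 Properties of Tensors

### 4.1 Filters

For a unit vector $u$ in any Euclidean space and $r>0$, define
$$A_u(r)=uu^\top+r(I-uu^\top).$$
On $(\mathbb R^d)^{\otimes k}$, let $D_w$ be the sum over the $k$ modes of $ww^\top$ acting on that mode. The operator $N_u=k-D_u$ counts the modes orthogonal to $u$, and $r^{N_u}=A_u(r)^{\otimes k}$. If $w\perp u$, then $D_w$ commutes with $N_u$.

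For a tensor $Y$, let $\Gamma_u(Y)$ be the positive semidefinite matrix on $u^\perp$ given by $w^\top\Gamma_u(Y)w=\langle Y,D_wY\rangle$. Its trace is $\langle Y,N_uY\rangle$.

**Claim 4.1.** Let $u,v$ be unit vectors at distance $\theta$, and let $0<r\le1$. Then

(a) $\|A_u(r)A_v(r)\|\le|\langle u,v\rangle|+2r$;

(b) $\|A_v(\frac12)A_u(\frac12)\|^2\le1-3\theta^2/32$;

(c) $\|A_v(1/r)A_u(r/2)\|^2\le1+2\theta^2/r^2$.

*Proof.* For (a), write the product as $uu^\top vv^\top+r\,uu^\top(I-vv^\top)+r(I-uu^\top)A_v(r)$.

For the other parts, let $z$ be a unit vector and let the subscript $\perp u$ denote the component orthogonal to $u$. For (b), put $y=A_u(\frac12)z$. Then
$$|A_v(\tfrac12)y|^2=1-3|y_{\perp u}|^2-\tfrac34|y_{\perp v}|^2 .$$
The triangle inequality gives $|y_{\perp u}|+|y_{\perp v}|\ge\theta|y|\ge\theta/2$, so the two squares sum to at least $\theta^2/8$.

For (c), put $y=A_u(r/2)z$, so that $|y_{\perp v}|\le\theta+r|z_{\perp u}|/2$. Then
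$$|A_v(1/r)y|^2=|y|^2+(r^{-2}-1)|y_{\perp v}|^2\le\langle z,u\rangle^2+\tfrac12|z_{\perp u}|^2+2\theta^2/r^2. \qquad\square$$

**Fact 4.2.** If $B_1,\dots,B_n$ are self-adjoint contractions with $\|B_iB_l\|\le\theta$ for $i\ne l$, then $\sum_i\|B_iT\|^2\le(1+n\theta)\|T\|^2$.

Indeed, $\sum_iB_i^2$ has the same norm as the block matrix $(B_iB_l)_{i,l}$.

### 4.2 Tensor Trains

A *tensor train* of width $D$ represents a tensor as a matrix product $T_{i_1\dots i_k}=C_1^{i_1}\cdots C_k^{i_k}$, with all matrix dimensions at most $D$. The following operations take polynomial time.

- Inner products of trains, $\langle T,z^{\otimes k}\rangle$ and its gradient, and $\Gamma_u(T)$ are computed by multiplying from left to right.
- Applying $r^{N_u}$ preserves the width. Applying a spectral projection $\mathbf 1[N_u\le s]$ multiplies it by at most $k+1$, since one only has to carry a counter.
- We can contract the first $t$ modes with a standard Gaussian in $(\mathbb R^d)^{\otimes t}$. This replaces the first $t$ factors by a centered Gaussian row vector, whose covariance is obtained by iterating $\Sigma\mapsto\sum_i(C_s^i)^\top\Sigma C_s^i$ for $s=1,\dots,t$.

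Our tensors need not be symmetric.

## 5 Estimating the Hermite Coefficients

The following lemma is our only access to $f$. We write $x$ as a sum of many independent increments and sweep across them, keeping only the large singular directions.

**Lemma 5.1.** Let $m=1$ and $\xi\in(0,1)$. In time $\mathrm{poly}(d,K,M,1/\xi)$ one can compute tensor trains $T_1,\dots,T_K$ such that, for all $k$ and all unit $v$,
$$|\langle T_k,v^{\otimes k}\rangle-\hat f_k(v)|\le\xi,\qquad\|T_k\|\le\|P_kf\|+\xi .$$

*Proof.* Clipping $f$ at $M'=4M^2/\xi$ changes it by at most $\xi/4$ in $L^2$, so assume $|f|\le M'$. Put $q=\lceil4K^2/\xi\rceil$ and
$$F(x_1,\dots,x_q)=f\big((x_1+\dots+x_q)/\sqrt q\big),$$
where the $x_s$ are independent standard Gaussians in $\mathbb R^d$. For $S=\{s_1<\dots<s_k\}$ and an order-$k$ tensor $B$, write $B[x_S]=\langle B,x_{s_1}\otimes\dots\otimes x_{s_k}\rangle$. This function has norm $\|B\|$, and different sets $S$ give orthogonal functions. Define the unit-norm function
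$$\chi=\chi_{k,v}=\binom qk^{-1/2}\sum_{|S|=k}v^{\otimes k}[x_S].$$
Given $\sum_sx_s/\sqrt q=x$, the conditional expectation of $v^{\otimes k}[x_S]$ is $\sqrt{k!/q^k}\,h_k(v^\top x)$. Hence
$$\langle F,\chi\rangle=\hat f_k(v)\prod_{i<k}(1-i/q)^{1/2},$$
which is within $\xi/4$ of $\hat f_k(v)$.

*The sweep.* Choose $\theta$ with $q(K+1)\sqrt{3\theta}=\xi/4$. For $0\le l\le K$ we build spaces $V_{s,l}$, with explicit orthonormal bases, inside the span of the functions $B[x_S]$ with $S\subseteq[s]$ and $|S|=l$. Let $V_{0,0}$ be the constants, and let the other $V_{0,l}$ and all $V_{s,-1}$ be zero. At step $s$, set
$$U_{s,l}=V_{s-1,l}\oplus\mathrm{span}\{\varphi\cdot x_{s,i}:\varphi\in V_{s-1,l-1},\ i\in[d]\}.$$
For a function $\varphi$ of $x_{\le s}$, let $F_s\varphi=\mathbb E[F\varphi\mid x_{>s}]$. If $x'_{\le s}$ is an independent copy of $x_{\le s}$, then
$$\langle F_s\varphi,F_s\varphi'\rangle=\mathbb E\big[F(x_{\le s},x_{>s})F(x'_{\le s},x_{>s})\varphi(x_{\le s})\varphi'(x'_{\le s})\big].$$
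For unit-norm $\varphi,\varphi'$, the integrand costs two queries and has second moment at most $M'^4$. Using median of means, we compute a symmetric estimate of this form on $U_{s,l}$ with operator-norm error at most $\theta$. Let $V_{s,l}$ be spanned by its eigenvectors with eigenvalue at least $2\theta$.

The true form has trace at most $\|F\|^2\le1$, so $\dim V_{s,l}\le1/\theta$. On the discarded space $U_{s,l}\ominus V_{s,l}$ we have $\|F_s\varphi\|\le\sqrt{3\theta}\|\varphi\|$.

*The discarded part.* Let $\Pi_s$ be the projection onto $(\bigoplus_lV_{s,l})\otimes L^2(x_{>s})$, and let $\Pi_s'$ be the analogous projection for the $U_{s,l}$. Then $\Pi_0=I$. Since $\chi$ is affine in $x_s$ and homogeneous of degree $k\le K$, we have $\Pi_{s-1}\chi=\Pi_s'\chi$. Thus
$$\chi-\Pi_q\chi=\sum_{s=1}^q(\Pi_s'-\Pi_s)\chi .$$
For each $s$ we can write $\chi=\sum_{l=0}^k\varphi_l(x_{\le s})\psi_l(x_{>s})$, where $\varphi_l$ has degree $l$ and $\|\varphi_l\|\|\psi_l\|\le1$. The operator $\Pi_s'-\Pi_s$ projects $\varphi_l$ onto $U_{s,l}\ominus V_{s,l}$. Therefore
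$$|\langle F,\chi-\Pi_q\chi\rangle|\le q(K+1)\sqrt{3\theta}=\xi/4 .$$

*The output.* By sampling, compute $G_k\in V_{q,k}$ within $\xi/4$ of the projection of $F$ onto $V_{q,k}$. That projection has norm at most $\|P_kF\|=\|P_kf\|$, and its inner product with $\chi$ is $\langle F,\Pi_q\chi\rangle$. Write $G_k=\sum_SB_S[x_S]$ and put $T_k=\binom qk^{-1/2}\sum_SB_S$. Then $\langle T_k,v^{\otimes k}\rangle=\langle G_k,\chi\rangle$, and $\|T_k\|\le\|G_k\|$ by Cauchy–Schwarz. Adding the errors proves both inequalities.

It remains to write $T_k$ as a train. By construction, $G_k=\prod_{s=1}^q\big(C_s^0+\sum_ix_{s,i}C_s^i\big)\,c$ for known matrices $C_s^i$ and a known vector $c$. For $i\in[d]$, let $A^i$ be the strictly upper triangular block matrix, indexed by $0\le s,s'\le q$, whose $(s,s')$ block is $C^0_{s+1}\cdots C^0_{s'-1}C^i_{s'}$. Let $y$ be the block vector with $y_s=C^0_{s+1}\cdots C_q^0c$. Entry $(i_1,\dots,i_k)$ of $\sum_SB_S$ is block $0$ of $A^{i_1}\cdots A^{i_k}y$. This is a train of width $O(qK/\theta)$. $\square$

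## 6 Direction Finding Algorithm

### 6.1 Random Contractions Simulate Filters

A *block* is a group of $t$ consecutive modes, counted from the left.

**Lemma 6.1.** Let $T$ have order at least $jt$, and let $X$ be a unit tensor of order $t$. Let $S$ be obtained by contracting the first $j$ blocks of $T$ with independent standard Gaussians $g_1,\dots,g_j$. Condition on positive values of $\beta_i=\langle g_i,X\rangle$, and put
$$\Omega=A_X(1/\beta_1)\otimes\dots\otimes A_X(1/\beta_j)\otimes I .$$
Let $\Pi$ be an orthogonal projection on the remaining modes with $\|\Pi\Omega T\|^2\ge p\|\Omega T\|^2>0$. Then
$$\Pr\big[\|\Pi S\|^2>\tfrac p2\|S\|^2\big]\ge9^{-j}/4 .$$

*Proof.* Conditionally, the $g_i$ are independent and $\mathbb E\,g_ig_i^\top=\beta_i^2A_X(1/\beta_i)^2$. Put $U=\|\Pi S\|^2$ and $V=\|S\|^2$. Then
$$\mathbb EU=\|\Pi\Omega T\|^2\prod_i\beta_i^2,\qquad\mathbb EV=\|\Omega T\|^2\prod_i\beta_i^2 .$$
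So $\mathbb EU\ge p\,\mathbb EV$, and hence $\mathbb E[U\,\mathbf 1\{U>pV/2\}]\ge\mathbb EU/2$.

Each coordinate of $\Pi S$ is a Gaussian polynomial of degree at most $j$. Hypercontractivity and Minkowski's inequality give $\mathbb EU^2\le9^j(\mathbb EU)^2$. Cauchy–Schwarz finishes the proof. $\square$

### 6.2 Algorithm and Analysis

In Algorithm 1, $c=1/6000$, and $N_u$, $D_w$ and $\Gamma_u$ refer to the first $t$ modes of $S$ only. In both of our algorithms, a run that divides by zero returns an arbitrary unit vector.

> **Algorithm 1:** $\mathrm{Locate}(T,\eta)$, for a train $T$ of order $k$
>
> 1. Set $j=\lceil2\log_2(1/\eta)\rceil$, $t=\lfloor k/j\rfloor$ and $s=1$. Let $u$ be any unit vector. If $t=0$, return $u$.
> 2. Pick $i\in\{0,\dots,j-1\}$ uniformly. Contract the first $i$ blocks of $T$ with Gaussians, and normalize to get $S$.
> 3. While $st\ge300$:
>    - With probability $1/2$, draw $z\sim N\big(0,\Gamma_u(\mathbf 1[N_u\le2st]S)\big)$ and a uniform $\phi\in[-2\sqrt s,2\sqrt s]$, and set $u\leftarrow u\cos\phi+(z/|z|)\sin\phi$.
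>    - Set $s\leftarrow(1-c)s$.
> 4. Return $u$.

**Lemma 6.2.** There is an absolute constant $C_0\ge1$ with the following property. Let $\eta\le1/2$ and let $v$ be a unit vector with $|\langle T,v^{\otimes k}\rangle|\ge\eta\|T\|>0$. With probability at least $(\eta/k)^{C_0}$, Algorithm 1 returns $u$ with $\mathrm{dist}(u,v)^2\le C_0\log(1/\eta)/k$.

*Proof.* The claim is trivial if $t=0$. Otherwise, put $X=v^{\otimes t}$.

*Reaching constant overlap.* Imagine drawing Gaussians for all $j$ blocks. With probability $2^{-O(j)}$, all $\beta_l\ge2$. Condition on such values. Let $\Omega_i$ apply $A_X(1/\beta_l)$ to each block $l\le i$, and put $m_i=\|\Omega_iT\|^2$. Since $\Omega_j$ fixes $v^{\otimes k}$, we have $m_j\ge\eta^2m_0\ge2^{-j}m_0$. So $m_{i+1}\ge m_i/2$ for some $i<j$, and the algorithm picks this $i$ with probability $1/j$.

Let $\Pi$ be $XX^\top$ on block $i+1$. Then $m_{i+1}\le\|\Pi\Omega_iT\|^2+m_i/4$, so Lemma 6.1 applies with $p=1/4$. Altogether, with probability $\eta^{O(1)}$, there is a unit tensor $X'$ such that
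$$\langle S,X\otimes X'\rangle\ge1/3. \tag{1}$$

*Refining the direction.* We show that each iteration preserves the invariant $\theta:=\mathrm{dist}(u,v)^2\le s$ with constant probability. If $\theta\le(1-c)s$, it suffices that $u$ is left unchanged. Otherwise $s/2\le\theta\le s$. Up to sign, write $v=\sqrt{1-\theta}\,u+\sqrt\theta\,w$ with $w\perp u$ a unit vector.

Consider the projection $\Pi'=\mathbf 1[N_u\le2st]\,\mathbf 1[D_w\ge\theta t/2]$. Expanding $X$ in products of $u$ and $w$, and using Chebyshev's inequality,
$$\|(I-\Pi')X\|^2=\Pr\big[\mathrm{Bin}(t,\theta)\notin[\theta t/2,2st]\big]\le\frac4{\theta t}\le\frac1{36}.$$
By (1), $\|\Pi'S\|\ge1/6$. So the covariance $\Gamma$ of $z$ satisfies
$$w^\top\Gamma w\ge\frac{\theta t}{72}\ge\frac{st}{144},\qquad\mathrm{tr}\,\Gamma\le2st .$$
With probability at least $0.3-0.1$, we have both $\langle z,w\rangle^2\ge st/144$ and $|z|^2\le20st$. In that case $\langle z/|z|,w\rangle^2\ge2c$.

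The projection of $v$ onto $\mathrm{span}(u,z)$ then has squared length at least $1-(1-2c)\theta$. It makes an angle $\phi_0$ with $u$, where $|\phi_0|\le\arcsin\sqrt\theta\le\frac\pi2\sqrt s$. With probability $\sqrt c/2$ we have $|\phi-\phi_0|\le\sqrt{cs}$. The new squared distance is then at most $(1-2c)\theta+cs\le(1-c)s$.

There are $O(\log t)$ iterations, so all succeed with probability $t^{-O(1)}$. At the end, $s<300/t\le600j/k$. $\square$

## 7 Feature Recovery

We now fit a single feature, using all degrees and output coordinates at once.

Fix a constant $r\in(0,1/9]$. In this section and in Section 8.2, implicit constants may depend on $r$. Let $j,t\ge1$ be integers, put $k_0=4jt$, and let $\xi\in(0,1)$. We are given trains $(T_\alpha)_{\alpha\in I}$ of orders $k_\alpha\in[k_0,K]$ with $\sum_\alpha\|T_\alpha\|^2\le2$. Define
$$p_\alpha(z)=\langle T_\alpha,z^{\otimes k_\alpha}\rangle,\qquad Q(z)=\sum_\alpha p_\alpha(z)^2 .$$
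The quantity $Q(z)$ is the energy that a feature in direction $z$ can explain.

**Definition 7.1 (Local noise).** For a unit vector $v$, let $\Omega_v$ apply $A_{v^{\otimes t}}(r)$ to each of the first $j$ blocks. Put
$$a_\alpha=p_\alpha(v),\quad E_\alpha=T_\alpha-a_\alpha v^{\otimes k_\alpha},\quad\nu_\alpha=\|\Omega_vE_\alpha\|^2+\xi,\quad\nu(v)=\sum_\alpha\nu_\alpha .$$

Since $\Omega_v$ is self-adjoint and fixes $v^{\otimes k_\alpha}$,
$$\|\Omega_vT_\alpha\|^2=a_\alpha^2+\|\Omega_vE_\alpha\|^2. \tag{2}$$
For $\varepsilon\le1/8$, set
$$b=C_0\log\frac4\varepsilon,\quad B_1=\frac{4e^{8b/r^2}}{r^2},\quad B_2=24be^{2b},\quad B_3=\frac{32e^{16b/r^2}}{r^2},\quad J=\Big\lceil\frac{B_1B_3}\varepsilon\Big\rceil .$$
All of these are at most $\mathrm{poly}(1/\varepsilon)$.

> **Algorithm 2:** $\mathrm{Fit}$
>
> 1. Pick $\alpha^*\in I$ uniformly. Put $k^*=k_{\alpha^*}$ and $I^*=\{\alpha:k_\alpha\le k^*\}$. Contract the first $j$ blocks of $T_{\alpha^*}$ with Gaussians to get $S$, and set $u=\mathrm{Locate}(S,\sqrt\varepsilon/2)$.
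> 2. Pick $\alpha\in I^*$ uniformly. With probability $1/2$, set $u\leftarrow\nabla p_\alpha(u)/|\nabla p_\alpha(u)|$.
> 3. Let $W$ be spanned by $u$ and the top $\min(J,d-1)$ eigenvectors of $\Gamma=\sum_{\alpha\in I^*}\Gamma_u\big((r/4)^{N_u}T_\alpha\big)$.
> 4. Pick $R'$ uniformly among the powers of two in $[\sqrt{\xi/(2K)},1]$. Return a uniformly random unit vector of $W$ within angle $4R'$ of $u$.

**Lemma 7.2.** Let $\rho\le1/4$ satisfy $\rho^2k_0\ge4b$, and let $v$ satisfy $Q(v)>\varepsilon\nu(v)$. With probability at least $2^{-O(j)-\mathrm{poly}(1/\varepsilon)}/\mathrm{poly}(|I|,K,1/\xi)$, Algorithm 2 returns $z$ with
$$\mathrm{dist}(z,v)\le\rho,\qquad Q(z)\ge Q(v)-3\varepsilon\nu(v).$$

*Proof.* Write $\nu=\nu(v)$. Some $\alpha$ has $a_\alpha^2\ge\varepsilon\nu_\alpha$. Assume that $\alpha^*$ is such an index of the largest order, which has probability at least $1/|I|$. Then $Q^*=\sum_{\alpha\in I^*}p_\alpha^2$ satisfies
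$$Q^*(v)\ge Q(v)-\varepsilon\nu. \tag{3}$$
From now on, all sums are over $I^*$. Put
$$\bar\nu_\alpha=B_1\nu_\alpha,\quad\bar\nu=\sum\bar\nu_\alpha\le B_1\nu,\quad\kappa=\sum k_\alpha a_\alpha^2,\quad R^2=\min\Big(\frac b{k^*},\frac{B_2\bar\nu}\kappa\Big).$$
Then $\xi/(2K)\le R^2\le b/k^*\le\rho^2/4$. We write $k$ for $k_\alpha$ when $\alpha$ is clear, and $\nabla_S$ for the gradient along the unit sphere.

*The noise near $v$.* Let $e_\alpha(z)=\langle E_\alpha,z^{\otimes k}\rangle$, so that $p_\alpha(z)=a_\alpha\langle v,z\rangle^k+e_\alpha(z)$. We claim that, for $\alpha\in I^*$ and $\mathrm{dist}(z,v)^2\le4b/k^*$,
$$\|(r/2)^{N_z}E_\alpha\|^2\le\bar\nu_\alpha,\qquad|e_\alpha(z)|\le\sqrt{\bar\nu_\alpha},\qquad|\nabla_Se_\alpha(z)|\le\sqrt{k\bar\nu_\alpha}. \tag{4}$$

Split each mode into $v$ and $v^\perp$. Both $r^{N_v}$ and $\Omega_v$ are diagonal in this decomposition, and the entries of the first are no larger. So $\|r^{N_v}E_\alpha\|^2\le\nu_\alpha$. Claim 4.1(c) now gives
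$$\|(r/2)^{N_z}E_\alpha\|\le e^{4b/r^2}\sqrt{\nu_\alpha}=(r/2)\sqrt{\bar\nu_\alpha}.$$
The tensor $z^{\otimes k}$ lies in the eigenspace $N_z=0$. Its derivative in a unit tangent direction has norm $\sqrt k$ and lies in the eigenspace $N_z=1$. This proves (4).

*Step 1: a warm start.* Let $X=v^{\otimes t}$. With probability $2^{-O(j)}$, all $\beta_i\ge1/r$. The operator $\Omega$ of Lemma 6.1 then satisfies
$$\|\Omega T_{\alpha^*}\|^2\le\|\Omega_vT_{\alpha^*}\|^2\le2a_{\alpha^*}^2/\varepsilon$$
by (2). If $\Pi$ projects the remaining modes onto $v^{\otimes(k^*-jt)}$, then $\|\Pi\Omega T_{\alpha^*}\|\ge|a_{\alpha^*}|$. Apply Lemma 6.1 with $p=\varepsilon/2$, and then Lemma 6.2, noting that $k^*-jt\ge k^*/2$. With probability $2^{-O(j)}\mathrm{poly}(\varepsilon/K)$ we get $\mathrm{dist}(u,v)^2\le b/k^*$.

*Step 2: one power iteration.* We claim that for some $\alpha$, either the old or the new $u$ is within distance $R$ of $v$. Since the old one satisfies the first bound in the definition of $R$, it suffices that one of the two has squared distance at most $B_2\bar\nu/\kappa$.

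Choose $\alpha$ with $ka_\alpha^2/\bar\nu_\alpha\ge\kappa/\bar\nu$. If $|a_\alpha|e^{-b}\le2\sqrt{\bar\nu_\alpha}$, then
$$\frac b{k^*}\le\frac{4be^{2b}\bar\nu_\alpha}{ka_\alpha^2}\le\frac{B_2\bar\nu}\kappa,$$
and the old $u$ suffices.

Otherwise, write $v=\lambda(u+q)$ with $q\perp u$. Then $|\lambda|^k\ge e^{-b}$ and $k|q|^2\le2b$. By (4), we have $|p_\alpha(u)|\ge|a_\alpha|e^{-b}/2$ and
$$|\nabla_Sp_\alpha(u)-kp_\alpha(u)q|=|\nabla_Se_\alpha(u)-ke_\alpha(u)q|\le\sqrt{6bk\bar\nu_\alpha}.$$
By Euler's identity, $\nabla p_\alpha(u)$ is proportional to $u+\hat q$, where $\hat q=\nabla_Sp_\alpha(u)/(kp_\alpha(u))$. The squared distance of this direction from $v$ is at most
$$|\hat q-q|^2\le\frac{24be^{2b}\bar\nu_\alpha}{ka_\alpha^2}\le\frac{B_2\bar\nu}\kappa .$$
So with probability at least $1/(2|I|)$, Step 2 ends with $\mathrm{dist}(u,v)\le R$.

*Step 3: a small subspace.* Put $Y_\alpha=(r/4)^{N_u}T_\alpha$. If $w\perp u,v$, then $D_w$ annihilates $v^{\otimes k}$ and commutes with $N_u$. Using $N4^{-N}\le1$ and (4), the trace of $\Gamma$ on $\{u,v\}^\perp$ is therefore at most
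$$\sum\langle E_\alpha,N_u(r/4)^{2N_u}E_\alpha\rangle\le\sum\|(r/2)^{N_u}E_\alpha\|^2\le\bar\nu .$$
This subspace has codimension at most one in $u^\perp$. By eigenvalue interlacing,
$$w^\top\Gamma w\le\bar\nu/J\quad\text{for every unit }w\perp W. \tag{5}$$

Write $v=v_W+\sqrt\omega\,w$, with $v_W\in W$ and $w\perp W$ a unit vector, and put $v'=v_W/|v_W|$. Let $\theta=\mathrm{dist}(u,v)^2$. Since $u\in W$, both $\mathrm{dist}(v',v)^2=\omega$ and $\mathrm{dist}(v',u)^2$ are at most $\theta\le R^2$. We claim that
$$Q^*(v')\ge Q^*(v)-\varepsilon\nu. \tag{6}$$

This is trivial if $\omega=0$. Otherwise, fix $\alpha$ and put $H=v^{\otimes k}-v_W^{\otimes k}$. Then $a_\alpha=|v_W|^kp_\alpha(v')+\langle T_\alpha,H\rangle$ and $|v_W|^{2k}+\|H\|^2=1$. Cauchy–Schwarz gives
$$a_\alpha^2\le p_\alpha(v')^2+\langle T_\alpha,H\rangle^2/\|H\|^2. \tag{7}$$

Let $\ell=4/r$ and $H'=\ell^{N_u}H$, so that $\langle T_\alpha,H\rangle=\langle Y_\alpha,H'\rangle$. Every term in the expansion of $H$ contains a factor $w$. So $H$, and hence $H'$, lies in the range of $\mathbf 1[D_w\ge1]$. It follows that
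$$\langle T_\alpha,H\rangle^2\le\|H'\|^2\langle Y_\alpha,D_wY_\alpha\rangle .$$
With $y=|A_u(\ell)v|^2=1+(\ell^2-1)\theta$, we have
$$\|H'\|^2=y^k-(y-\ell^2\omega)^k\le\ell^2e^{\ell^2b}\min(1,k\omega),\qquad\|H\|^2=1-(1-\omega)^k\ge\tfrac12\min(1,k\omega).$$
So the last term of (7) is at most $B_3\langle Y_\alpha,D_wY_\alpha\rangle$. By (5), these terms sum to at most $B_3\bar\nu/J\le\varepsilon\nu$. This proves (6).

*Step 4: a random point.* If $\mathrm{dist}(z,v)\le2R$, then (4) gives
$$|p_\alpha(z)|\le|a_\alpha|+\sqrt{\bar\nu_\alpha},\qquad|\nabla_Sp_\alpha(z)|\le2kR|a_\alpha|+\sqrt{k\bar\nu_\alpha}.$$
Using $kR^2\le b$ and $\kappa R^2\le B_2\bar\nu$, we obtain
$$R\,|\nabla_SQ^*(z)|\le4\sum\big(\sqrt{k_\alpha}R|a_\alpha|+\sqrt{b\bar\nu_\alpha}\big)^2\le8(B_2+b)B_1\nu .$$
Put $\varepsilon'=\varepsilon/(8(B_2+b)B_1)$. Every unit $z\in W$ within angle $\varepsilon'R$ of $v'$ satisfies $\mathrm{dist}(z,v)\le2R\le\rho$ and $Q(z)\ge Q^*(z)\ge Q^*(v')-\varepsilon\nu$. By (3) and (6), such a $z$ meets both requirements.

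With probability $\Omega(1/\log(2K/\xi))$ we have $R\le R'\le2R$. The sampled cap then contains this set, which occupies at least an $(\varepsilon'/8)^J=2^{-\mathrm{poly}(1/\varepsilon)}$ fraction of it. $\square$

## 8 Putting Everything Together

### 8.1 Proof of Theorem 2.3

Apply Lemma 5.1 with $\xi=\eta/(10K)$, so that $\sum_k\|T_k\|^2\le2$. Fix $k$, and call $v$ *heavy* if $|\hat f_k(v)|\ge\eta$. A heavy $v$ satisfies $|\langle T_k,v^{\otimes k}\rangle|\ge0.9\eta\ge\frac\eta2\|T_k\|$.

The heavy directions contain a $k^{-1/2}$-net of themselves of size at most $(3\sqrt k)^d$. Run $\mathrm{Locate}(T_k,\eta/2)$ a total of $\mathrm{poly}(d,K,1/\eta)$ times, and take a union bound over the net. With high probability, every heavy direction is within $\rho=C'\sqrt{\log(1/\eta)/k}$ of an output. We take $C'^2\ge10$.

To shorten the list, let $\Pi_u=\mathbf 1[N_u\le6\rho^2k]$. Discard every output $u$ with $\|\Pi_uT_k\|<\eta/2$. Let $\mathcal L_k$ be a maximal $15\rho$-separated subset of the rest.

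If $u$ is within $\rho$ of a heavy $v$, then
$$\|(I-\Pi_u)v^{\otimes k}\|^2\le4^{-6\rho^2k}\|2^{N_u}v^{\otimes k}\|^2\le4^{-6\rho^2k}(1+3\rho^2)^k\le\eta^{50}.$$
So $u$ is not discarded, and every heavy direction is within $16\rho$ of $\mathcal L_k$.

For distinct $u,u'\in\mathcal L_k$, Claim 4.1(b) gives
$$\|\Pi_u\Pi_{u'}\|\le4^{6\rho^2k}\|2^{-N_u}2^{-N_{u'}}\|\le4^{6\rho^2k}e^{-3(15\rho)^2k/64}\le e^{-\rho^2k}\le\eta^{10}.$$
By Fact 4.2, $|\mathcal L_k|\eta^2/4\le(1+|\mathcal L_k|\eta^{10})\|T_k\|^2$. Hence $|\mathcal L_k|\le5\|T_k\|^2/\eta^2$, and summing over $k$ finishes the proof. $\square$

### 8.2 Selecting the Features

The remaining theorems follow from one statement. Keep $r,j,t$, $k_0=4jt$ and $b$ from Section 7. Let $\tau\le\varepsilon\le1/8$, $\gamma\le1$ and $\rho\le1/4$ satisfy
$$n(3r)^j\le\tau,\qquad2e^{-\gamma^2k_0/64}\le\tau^2,\qquad\rho^2k_0\ge4b. \tag{8}$$
Call $g\in\mathcal F(n,L)$ *admissible* if, whenever unit vectors $u,u'$ are within distance $\rho$ of $v_i,v_l$ respectively, with $i\ne l$,
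$$\mathrm{dist}(u,u')\ge\gamma/2\quad\text{and}\quad|\langle u,u'\rangle|^t\le r .$$

**Lemma 8.1.** In time $2^{O(j)+\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(d,m,n,L,M,1/\tau)$ one can find a sum $\tilde f$ of at most $n$ features, with $\gamma/4$-separated directions and no Hermite components below degree $k_0$, such that
$$\|f-\tilde f\|_{\ge k_0}^2\le(1+3\varepsilon)\inf_{g\text{ admissible}}\|f-g\|_{\ge k_0}^2+O(\tau).$$

*Proof.* Put $K=\lceil(nL/\tau)^2\rceil$ and $\xi=\tau/(nmK)$. Since $\|\sigma'\|^2=\sum_kk\|P_k\sigma\|^2$, every $g\in\mathcal F(n,L)$ has $\|g\|_{\ge K}\le\tau$. If $K<k_0$, we can therefore output zero.

Otherwise, apply Lemma 5.1 to each coordinate of $f$. This gives trains $T_\alpha$, indexed by $\alpha=(k,c)$ with $k_0\le k\le K$ and $c\in[m]$. With $F=\|f\|_{\ge k_0}^2$, they satisfy $\sum_\alpha\|T_\alpha\|^2\le F+3\tau\le2$.

*The local noises sum to the error.* Fix an admissible $g$, with directions $v_i$, whose error $\Delta^2=\|f-g\|_{\ge k_0}^2$ is within $\tau$ of the infimum. We may assume $\Delta\le1$, because zero is admissible.

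The part of $g$ in degrees $k_0$ to $K$ lies in the span of the functions $h_k(v_i^\top x)\mathbf e_c$. Their Gram matrix is within $nr^{4j}\le\tau$ of the identity. So the projection of $f$ onto their span has squared norm at most
$$\sum_i\sum_{k=k_0}^K|\hat f_k(v_i)|^2+\tau\le\sum_iQ(v_i)+4\tau .$$
Consequently,
$$F-\sum_iQ(v_i)\le(\Delta+\tau)^2+4\tau\le\Delta^2+7\tau. \tag{9}$$
By Claim 4.1(a), $\|\Omega_{v_i}\Omega_{v_l}\|\le(3r)^j$ for $i\ne l$. Fact 4.2 and (2) give
$$\sum_i\big(Q(v_i)+\nu(v_i)\big)\le(1+\tau)\sum_\alpha\|T_\alpha\|^2+\tau\le F+6\tau .$$
Together with (9), this yields
$$\sum_i\nu(v_i)\le\Delta^2+13\tau. \tag{10}$$

*Candidates.* Let $G=\{i:Q(v_i)>\varepsilon\nu(v_i)\}$. Repeat Algorithm 2 enough times that, by Lemma 7.2, with high probability each $i\in G$ has an output $u_i$ within $\rho$ of $v_i$ and with $Q(u_i)\ge Q(v_i)-3\varepsilon\nu(v_i)$. By (9) and (10),
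$$F-\sum_{i\in G}Q(u_i)\le(1+3\varepsilon)\Delta^2+O(\tau). \tag{11}$$

*Selection.* Start with $\mathcal A=\emptyset$ and scan all outputs in decreasing order of $Q$. Add $z$ to $\mathcal A$ if all of the following hold:

(i) $|\mathcal A|<n$;

(ii) $\mathrm{dist}(z,y)\ge\gamma/4$ for all $y\in\mathcal A$;

(iii) $\sum_{y\in\mathcal A}|\langle z,y\rangle|^{k_0}Q(y)\le\tau Q(z)$.

Output $\tilde f=\sum_{y\in\mathcal A}\psi_y$, where $\psi_y(x)=\sum_{(k,c)}p_{(k,c)}(y)\,h_k(y^\top x)\,\mathbf e_c$.

Put $Z=\sum_{y\in\mathcal A}Q(y)$. We have $\|\psi_y\|^2=Q(y)$ and $\langle f,\psi_y\rangle\ge Q(y)-2\tau/n$. If $y$ precedes $z$, then $|\langle\psi_y,\psi_z\rangle|\le|\langle y,z\rangle|^{k_0}Q(y)$. So (iii) gives $\|\tilde f\|^2\le(1+2\tau)Z$, and
$$0\le\|f-\tilde f\|_{\ge k_0}^2\le F-(1-2\tau)Z+4\tau. \tag{12}$$
In particular, $Z\le2$. By (11) and (12), it remains to show that $\sum_{i\in G}Q(u_i)\le(1+\tau)Z$.

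Assume $G\ne\emptyset$. For $y\in\mathcal A$, let $i(y)$ be the index of a nearest $u_i$. By admissibility, every other $u_i$ is at distance at least $\gamma/4$ from $y$. Also, the tensors $u_i^{\otimes jt}$ have pairwise inner products at most $r^j\le1/n$ in absolute value. Hence
$$\sum_{i\ne i(y)}|\langle y,u_i\rangle|^{k_0}\le\Big(1-\frac{\gamma^2}{16}\Big)^{jt}\sum_i\langle y^{\otimes jt},u_i^{\otimes jt}\rangle^2\le2e^{-\gamma^2k_0/64}\le\tau^2. \tag{13}$$

Split $G$ into three sets.

- $G_1$ contains the $i$ that equal $i(y)$ for some $y$ accepted no later than $u_i$ is scanned. This includes every $i$ for which $u_i$ is accepted or violates (ii). Charge $i$ to such a $y$. These $y$ are distinct, and $Q(y)\ge Q(u_i)$.
- $G_2$ contains the remaining $i$ for which $u_i$ violates (i). Then $|\mathcal A|=n$ and every $y\in\mathcal A$ has $Q(y)\ge Q(u_i)$. Since $|G|\le n$, we can charge these indices to distinct unused elements of $\mathcal A$.
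- $G_3$ contains the rest. They violate (iii), so $\tau Q(u_i)\le\sum_{y:\,i(y)\ne i}|\langle y,u_i\rangle|^{k_0}Q(y)$.

The first two sets contribute at most $Z$. By (13), the third contributes at most $\tau Z$. $\square$

### 8.3 Proofs of Theorem 2.4 and Corollary 2.5

*Proof of Theorem 2.4.* Rescale $\varepsilon$ and $\tau$ by constants. We may assume $\varepsilon\ge\tau$, since the optimal error is at most $1$. Take
$$r=1/9,\qquad\rho=\gamma/4,\qquad t=\lceil18/\gamma^2\rceil,\qquad j=\lceil C\log(n/\tau)\rceil .$$
For a large absolute constant $C$, the conditions (8) hold. Every $g\in\mathcal F_\gamma(n,L)$ is admissible, because the perturbed directions are $\gamma/2$-separated and $e^{-t\gamma^2/8}\le1/9$. Apply Lemma 8.1, noting that $2^{O(j)}=\mathrm{poly}(n/\tau)$. $\square$

*Proof of Corollary 2.5.* Put $\Delta=\|f-g\|_{\ge k_0}$. Then $\|g-\tilde f\|_{\ge k_0}^2=O(\Delta^2+\tau)$. Pair a feature of $g$ with a feature of $\tilde f$ if their directions are at distance less than $\gamma/8$. By separation, this is a partial matching. Pair the remaining features with zero.

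Directions in different pairs are at distance at least $\gamma/8$. So, in degrees $k_0$ and above, features in different pairs have correlation at most $e^{-k_0\gamma^2/128}\le\tau/n$. By near-orthogonality, $\sum_i\|\phi_i\|_{\ge k_0}^2\le2(1+\Delta)^2$. Also $\sum_i\|\psi_i\|^2\le2$. The cross terms in $\|\sum_i(\phi_i-\psi_i)\|_{\ge k_0}^2$ therefore total $O(\tau(1+\Delta^2))$, and the claim follows. $\square$

### 8.4 Proof of Theorem 2.6

We may assume that $n$ is large. Note that $a\le1$. Put
$$q=8/a,\qquad t=1,\qquad j=\Big\lfloor\frac{a\log n}{16\log q}\Big\rfloor,$$
so that $q^{k_0}\le n^{a/4}$. Choose the constant $r$ so that $(3r)^j\le n^{-2}$. Set $\rho=r/4$, $\gamma=1/2$ and $\tau=n^{-c}$. As before, rescale $\varepsilon$ and assume $\tau\le\varepsilon\le1/8$.

For a small enough constant $c\le a/4$, the conditions (8) hold. Since $\mu\le r/4$, perturbed directions have inner products at most $\mu+2\sqrt2\rho\le r$ in absolute value. So the sum of features in each $g\in\mathcal S$ is admissible. Output the function from Lemma 8.1 plus a $\tau$-accurate estimate of $\mathbb Ef$.

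It remains to account for degrees $1$ to $k_0-1$. Fix $g\in\mathcal S$, where we may assume $\|g\|\le2$. Put $p=s/n\in[1/n,n^{-a}]$. The dual form of hypercontractivity and Hölder's inequality, applied to each coordinate, give
$$\sum_{k<k_0}\|P_k\phi_i\|^2\le q^{k_0}p^{1-2/q}\|\phi_i\|^2\le p\,n^{a/2}\|\phi_i\|^2 .$$
Together with near-orthogonality above degree $k_0$, this gives
$$\sum_i\|\phi_i\|^2\le2\sum_i\|\phi_i\|_{\ge k_0}^2\le4\|g\|^2\le16 .$$
In each degree $k\ge1$, the Gram matrix of the $h_k(v_i^\top x)$ has norm at most $1+n\mu\le2n\mu$. Therefore
$$\sum_{1\le k<k_0}\|P_kg\|^2\le32\,s\mu\,n^{a/2}\le32n^{-a/2}.$$
So in these degrees, the squared error of predicting zero exceeds that of $g$ by $O(n^{-a/4})$. $\square$

### 8.5 Two Examples

Corollary 2.5 is useful when the responses have energy above degree $k_0$. We check this in two cases.

**Thresholded ReLUs.** Let $\sigma(z)=\max(z-z_0,0)$ with $z_0\ge0$. For $k\ge z_0^2+3$,
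$$\|\sigma\|_{\ge k}^2=\Omega\Big(\big((1+z_0^2)/k\big)^{3/2}\Big)\,\|\sigma\|^2. \tag{14}$$

To see this, let $\varphi$ be the Gaussian density. Then $\|\sigma\|^2=O(\varphi(z_0)/(1+z_0)^3)$. Integrating by parts twice shows that the coefficient of $h_l$ is $\varphi(z_0)h_{l-2}(z_0)/\sqrt{l(l-1)}$ for $l\ge2$.

The function $y=h_l\sqrt\varphi$ solves $y''+wy=0$ with $w=l+\frac12-\frac{z^2}4$. So $y^2+y'^2/w$ is nondecreasing on $[0,\sqrt l]$, and it is $\Omega(l^{-1/2})$ at zero. Since $y'=(\sqrt l\,h_{l-1}-zh_l/2)\sqrt\varphi$, we get $(h_l^2+h_{l-1}^2)\varphi=\Omega(l^{-1/2})$ on this interval. Summing the squared coefficients gives (14).

Suppose that $\gamma$ is constant, $\tau=1/\mathrm{poly}(n)$, and each feature fires with probability $n^{-\Theta(1)}$, so that $z_0^2=\Theta(\log n)$. By (14), a constant fraction of each feature's energy lies above degree $k_0$. So if $\|f-g\|^2+\tau$ is at most a small *constant* times $\sum_i\|\phi_i\|^2$, we find 99% of the directions, weighted by energy, to within $O(1/\sqrt{\log n})$. For unbiased ReLUs, the constant becomes $\Omega(\log^{-3/2}n)$.

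**The setting of [Liu25].** Let $\sigma$ be $L$-Lipschitz and at uniform distance at least $\varepsilon'$ from every affine function on $[-R,R]$, where $\varepsilon'\le1\le L,R$. Put $\ell=Ck_0LR^2/\varepsilon'$, and let $p$ be the part of $\sigma(\ell\,\cdot)$ below degree $k_0$.

We have $\|p'\|\le\ell L$ and $\|p''\|\le\sqrt{k_0}\,\ell L$. The bound $|h_k(z)|\le e^{z^2/4}$ [Ind61] then gives $|p'|,|p''|\le ek_0\ell L$ on $[-2,2]$. So $p$ is within $\varepsilon'/2$ of an affine function on $|z|\le R/\ell$, and it differs from $\sigma(\ell z)$ by at least $\varepsilon'/2$ somewhere in that interval. The Lipschitz bounds now give
$$\|\sigma(\ell\,\cdot)\|_{\ge k_0}^2=\Omega\big(\varepsilon'^3/(k_0\ell L)\big).$$
Apply Corollary 2.5 to the normalized function $f(\ell x)$, with $\gamma\le\varepsilon'$ and inverse-polynomial $\tau$. It finds every nonlinear direction to within $\varepsilon'$. The oracle's error only has to be inverse-polynomially small in mean square.

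## 9 Lower Bounds

*Proof of Proposition 2.7(a).* Let $D=\lceil20\log n\rceil$ and $s=\lceil D/200\rceil$. Random sign vectors give unit vectors $w_1,\dots,w_n\in\mathbb R^D$ with $|\langle w_i,w_l\rangle|\le1/2$. Let $u$ be a unit vector orthogonal to $\mathbb R^D$, and put $v_i=\sqrt{1-4\gamma^2}\,u+2\gamma w_i$. These directions are $\gamma$-separated.

The symmetric tensors $\mathbf 1[N_u\le s]v_i^{\otimes k}$ lie in a space of dimension at most $\binom{D+s}s\le(201e)^s<n$. So some combination of them with $\sum_i a_i^2=1$ vanishes. The remaining part of each $v_i^{\otimes k}$ has squared norm
$$\Pr[\mathrm{Bin}(k,4\gamma^2)>s]\le(4e\gamma^2k/s)^s\le(40ec)^s\le n^{-2A-1}$$
for small $c$. Hence $\|g\|=\|\sum_ia_iv_i^{\otimes k}\|\le n^{-A}$.

The model $f=0$ is thus $n^{-A}$-close to every rotation of $g$. Given any $n$ output directions, a random rotation with positive probability makes every $v_i$ have inner product at most $1/2$ in absolute value with all of them. For that rotation, $\sum_i\|\phi_i-\psi_i\|_{\ge k}^2\ge3/4$ under every pairing. $\square$

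*Proof of (b).* Take $f=h_k(u^\top x)$, so that $\hat f_k(v)=\langle u,v\rangle^k$. Every $v$ within distance $\sqrt{\log(1/\eta)/k}$ of $u$ has $|\hat f_k(v)|\ge\eta$. By volume, covering this cap with caps of one third the radius takes $2^{\Omega(d)}$ caps. $\square$

*Proof of (c).* We use Nesterov's cubic form [Nes03]. For a graph with clique number $\omega$, the Motzkin–Straus theorem [MS65] implies that the maximum of $\big(\sum_{il\in E}z_iz_ly_{il}\big)^2$ over unit vectors $(z,y)$ is $\frac2{27}(1-1/\omega)$. So, for symmetric 3-tensors $S$ with $\|S\|=1$, it is NP-hard to approximate $\max_{|w|=1}\langle S,w^{\otimes3}\rangle^2$ to inverse-polynomial additive error.

Let $p$ be the unit-norm polynomial with $p=P_3p$ and $\hat p_3(w)=\langle S,w^{\otimes3}\rangle$. Take $n=\gamma=1$ and inverse-polynomial $\varepsilon=\tau$, and let $k=k_0=\Theta(\log(1/\tau))$. Put $f(x_0,x)=h_{k-3}(x_0)p(x)$. Both $M=3^{k/2}$ and $L=\sqrt k$ are polynomially bounded. For $v=(\cos\phi,\,w\sin\phi)$,
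$$\hat f_k(v)^2=\binom k3\cos^{2k-6}\phi\,\sin^6\phi\;\langle S,w^{\otimes3}\rangle^2 .$$
The maximum of the prefactor over $\phi$ is $\Pr[\mathrm{Bin}(k,3/k)=3]\ge1/5$.

The optimal error is $1-\max_v\hat f_k(v)^2$, and any feature in direction $u$ has error at least $1-\hat f_k(u)^2$. So the output direction maximizes $\hat f_k^2$ to within $\varepsilon+\tau$. This solves the NP-hard problem. $\square$
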